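\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\bma}{\left[\begin{matrix}}
\newcommand{\ema}{\end{matrix}\right]}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Exact Interpolation Conditions and Multi-Step Prediction for Norm-Bounded Systems with Energy-Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems that are linear in an unknown matrix, with one operator-norm bound on that matrix and one energy bound on the noise. We prove that a trajectory is compatible with the data and the two bounds if and only if it passes the ellipsoidal test of ridge regression for every ridge parameter. This holds for any amount of data, any horizon and any weights in the bounds, and it fails for three bounds. For isotropic bounds, $q$ explicit parameters suffice if the bounds are inflated by $1/\cos\frac{\pi}{2q+2}$, and no $q$ quadratic inequalities in the current and next state guarantee a smaller factor. Consequently, for linear systems with isotropic bounds, a quadratic multi-step safety specification can be verified up to an inflation $1+\delta$ in polynomial time, for each fixed horizon and $\delta>0$. The exponent grows as $\delta^{-1/2}$. This power is optimal under the exponential time hypothesis, and verification without inflation is NP-hard.
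\end{abstract}

\section{Introduction}
Robust data-driven control is well understood when the unknown model obeys a single quadratic matrix inequality (QMI). Douglas' lemma then tells which trajectories are possible \cite{douglas,bisoffi,bousselmi}, and the matrix S-lemma gives lossless design conditions \cite{waarde}. A prior bound on the dynamics and an energy bound on the noise, however, give two QMIs. They are usually added with multipliers, which yields sufficient conditions \cite{berberich}. The related Minkowski sums of matrix ellipsoids are likewise treated by outer approximation \cite{kaminaga}.

Vanelli, Monshizadeh and Hendrickx \cite{source} proposed to describe the compatible trajectories exactly, by \emph{interpolation conditions} in which the model no longer appears (see \cite{ph} for a noise-free nonlinear sequel). For isotropic bounds they reduce the question to a semidefinite matrix completion. Their conditions still contain an unknown matrix as large as the data, and the next state ranges over a union of ellipsoids indexed by that matrix. They leave open general noise bounds, an unknown input matrix, ellipsoidal outer approximation, and computation over several steps.

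We show that a single scalar can replace the completion, and we use this to address each of these questions.

\subsubsection{Exact conditions}
Under a mild boundedness assumption, data can be interpolated under two QMIs as soon as they can be interpolated under each weighted sum of the two (Theorem~\ref{th:main}). Hence the exact prediction set, at any horizon, is the \emph{intersection} of the sets produced by ridge regression as its parameter varies (Theorem~\ref{th:pred}).

\subsubsection{Finitely many ellipsoids}
For isotropic bounds, $q$ fixed ridge parameters lose at most a factor $1/\cos\frac{\pi}{2q+2}$ in the bounds, in every dimension. Eleven parameters lose less than $1\%$. The factor is optimal among descriptions of the one-step relation by $q$ quadratic inequalities (Theorem~\ref{th:bank}).

\subsubsection{Multi-step safety and its complexity}
For linear systems with isotropic bounds, a fixed horizon and a fixed inflation $1+\delta$, we obtain polynomial-time algorithms for safety verification, for input design under a convex specification, and for robust stability without a common Lyapunov function (Theorem~\ref{th:alg}). Under the exponential time hypothesis (ETH), the power of $\delta$ in the exponent for safety verification cannot be improved (Corollary~\ref{cor:hard}).

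For a scalar output the operator norm is a Hilbert norm, and it is known that optimizing a regularization parameter gives exact bounds \cite{melkman,lahr}. Similarly, the sum of two ellipsoids of vectors is an intersection of outer ellipsoids \cite{kurzhanski}. These facts follow from convex duality with scalar multipliers. Under operator-norm bounds the multipliers are matrices, and duality does not reduce them to scalars; with three bounds the reduction is false. We rely instead on a property of pairs of quadratic forms (Lemma~\ref{lem:pencil}). It is a real, inequality version of the theorem of Li and Sze on higher-rank numerical ranges \cite{lisze}, and its rank-one case is Yuan's lemma \cite{yuan}. We prove it for completeness and claim no priority for it.

Section~\ref{sec:setting} states the problem, Section~\ref{sec:interp} derives the interpolation conditions, and Section~\ref{sec:pred} applies them. Longer proofs are in the Appendix.

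\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $M^\dagger$ for the pseudo-inverse, and $\ast$ for a block fixed by symmetry. A symmetric matrix $Q$ is identified with the form $Q(w)=w^\top Qw$.

\section{Problem setting}\label{sec:setting}
Consider the model
\begin{equation}\label{eq:model}
y_k=Mz_k+v_k,
\end{equation}
where $y_k\in\R^n$ and $z_k\in\R^p$ are known functions of the measured signals, while the matrix $M$ and the noise $v_k$ are unknown. The main example is the linear time-invariant (LTI) system of \cite{source},
\begin{equation}\label{eq:lti}
x_{k+1}=Ax_k+Bu_k+v_k,
\end{equation}
with $B$ known. Here $M=A$, $z_k=x_k$ and $y_k=x_{k+1}-Bu_k$. If $B$ is unknown and bounded jointly with $A$, take $M=\bma A&B\ema$, $z_k=(x_k,u_k)$ and $y_k=x_{k+1}$. Nonlinear features $z_k=\varphi(x_k,u_k)$ are also allowed.

The data are $Z=\bma z_0&\cdots&z_{t-1}\ema$ and $Y=\bma y_0&\cdots&y_{t-1}\ema$, with no rank assumption. A \emph{continuation} is a pair $(Z_f,Y_f)$ of $H$ further columns.

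\subsection{Prior knowledge on the dynamics and the noise}
We are given $\Gamma,\Theta\succeq0$ such that $MM^\top\preceq\Gamma$ and $VV^\top\preceq\Theta$, where $V$ collects the noise over the $t+H$ steps. The bounds are \emph{isotropic} if
\begin{equation}\label{eq:iso}
\Gamma=L^2I_n,\qquad\Theta=\eps^2I_n,\qquad L,\eps>0.
\end{equation}
This is the case of \cite{source}, with $\eps^2=\alpha^2(t+H)$. The energy inequality $A^\top PA\preceq L^2P$ with $P\succ0$ corresponds to $M=AP^{-1/2}$, $z_k=P^{1/2}x_k$ and $\Gamma=L^2P^{-1}$. It therefore does not need the relaxation in \cite[Remark~1]{source}.

\subsection{Objectives}
For $\kappa\ge1$, a continuation is \emph{$\kappa$-feasible} if some $M,V$ satisfy
\begin{equation}\label{eq:feas}
\begin{gathered}
\bma Y&Y_f\ema=M\bma Z&Z_f\ema+V,\\
MM^\top\preceq\kappa^2\Gamma,\qquad VV^\top\preceq\kappa^2\Theta.
\end{gathered}
\end{equation}
The true bounds correspond to $\kappa=1$, and a larger $\kappa$ measures conservatism. Let $\Sigma^\kappa$ be the set of matrices $M$ that occur in \eqref{eq:feas} with an empty continuation. The data are \emph{consistent} if $\Sigma^1\neq\emptyset$. For \eqref{eq:lti} and inputs $\mathbf u=(u_t,\dots,u_{t+H-1})$, let $\mc X_H^\kappa(\mathbf u)$ be the set of trajectories $(x_{t+1},\dots,x_{t+H})$ whose continuation is $\kappa$-feasible.

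We want to describe consistency and feasibility without any matrix unknown, and then to optimize over $\mc X_H^1(\mathbf u)$.

\section{Interpolation conditions}\label{sec:interp}
The following lemma is proved in Appendix~\ref{app:pencil}.

\begin{lemma}\label{lem:pencil}
Let $Q_0,Q_1$ be quadratic forms on a finite-dimensional real space. Suppose that, for each $\theta\in(0,1)$, the form $Q_\theta=(1-\theta)Q_0+\theta Q_1$ is nonnegative on some subspace of dimension $d$. Then $Q_0$ and $Q_1$ are nonnegative on a common subspace of dimension $d$.
\end{lemma}
\medskip

For a symmetric matrix $N$ of size $n+p$, let
\[
\mc S(N)=\{M\in\R^{n\times p}\mid \bma I&M\ema N\bma I&M\ema^\top\succeq0\}.
\]
This set need not be convex or bounded.

\begin{theorem}[Interpolation under two QMIs]\label{th:main}
Assume that the lower-right $p\times p$ block of $\lambda N_1+N_2$ is negative definite for at least one $\lambda>0$. For $Z\in\R^{p\times t}$ and $Y\in\R^{n\times t}$, the following are equivalent.
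\begin{enumerate}
\item Some $M\in\mc S(N_1)\cap\mc S(N_2)$ satisfies $MZ=Y$.
\item For each $\lambda>0$, some $M_\lambda\in\mc S(\lambda N_1+N_2)$ satisfies $M_\lambda Z=Y$.
\item For each $\lambda>0$, the form $\lambda N_1+N_2$ is nonnegative on an $n$-dimensional subspace of
\[
\mc W=\{(\xi,\eta)\in\R^n\times\R^p\mid Y^\top\xi=Z^\top\eta\}.
\]
\end{enumerate}
\end{theorem}
\medskip
\begin{proof}
Let $\mc G(M)=\{(\xi,M^\top\xi)\mid\xi\in\R^n\}$. Then $M\in\mc S(N)$ means that $N$ is nonnegative on $\mc G(M)$, and $MZ=Y$ means that $\mc G(M)\subseteq\mc W$. Hence 1) $\Rightarrow$ 2) $\Rightarrow$ 3).

Assume 3). Lemma~\ref{lem:pencil}, applied on $\mc W$, gives an $n$-dimensional subspace $\mc G\subseteq\mc W$ on which $N_1$ and $N_2$ are nonnegative. If $(0,\eta)\in\mc G$, the assumption on the lower-right block forces $\eta=0$. Thus $(\xi,\eta)\mapsto\xi$ is a bijection from $\mc G$ to $\R^n$, so $\mc G=\mc G(M)$ for some $M$. This $M$ satisfies 1).
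\end{proof}
\medskip

The interpolant $M_\lambda$ may change with $\lambda$, and it need not lie in $\mc S(N_1)\cap\mc S(N_2)$. It can therefore be found by least squares, which gives a Douglas lemma with two bounds.

\begin{corollary}[Two-bound interpolation]\label{cor:douglas}
Let $\Gamma_1,\Gamma_2\succeq0$. The following are equivalent.
\begin{enumerate}
\item $Y=M_1Z_1+M_2Z_2$ for some $M_i$ with $M_iM_i^\top\preceq\Gamma_i$.
\item For all vectors $\xi$ and $c$,
\begin{equation}\label{eq:scalar}
\xi^\top Yc\le|\Gamma_1^{1/2}\xi|\,|Z_1c|+|\Gamma_2^{1/2}\xi|\,|Z_2c|.
\end{equation}
\item For all $\lambda>0$,
\begin{equation}\label{eq:block}
\bma\lambda\Gamma_1+\Gamma_2&Y\\ \ast&\lambda^{-1}Z_1^\top Z_1+Z_2^\top Z_2\ema\succeq0.
\end{equation}
\end{enumerate}
\end{corollary}
\medskip
\begin{proof}
Inequality \eqref{eq:block} says that, for all $\xi$ and $c$,
\begin{equation}\label{eq:cs}
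(\xi^\top Yc)^2\le\xi^\top(\lambda\Gamma_1+\Gamma_2)\xi\,\big(\lambda^{-1}|Z_1c|^2+|Z_2c|^2\big).
\end{equation}
So 1) $\Rightarrow$ 2) $\Rightarrow$ 3) by the Cauchy--Schwarz inequality.

Assume 3), and let $Z_\lambda$ stack $\lambda^{-1/2}Z_1$ above $Z_2$. By the generalized Schur complement, $K=YZ_\lambda^\dagger$ satisfies $KZ_\lambda=Y$ and $KK^\top\preceq\lambda\Gamma_1+\Gamma_2$. Write $K=\bma\lambda^{1/2}M_1&M_2\ema$. Then $\bma M_1&M_2\ema$ interpolates the data and belongs to $\mc S(\lambda N_1+N_2)$ for
\begin{equation}\label{eq:N}
N_1=\diag(\Gamma_1,-I,0),\qquad N_2=\diag(\Gamma_2,0,-I).
\end{equation}
Theorem~\ref{th:main} gives 1).
\end{proof}
\medskip

For isotropic bounds, the data are thus consistent exactly when $|Yc|\le L|Zc|+\eps|c|$ for all $c$. The triangle inequality is the only obstruction. This is special to two bounds.

\begin{example}\label{ex:three}
Let $Z_1,Z_2,Z_3$ be unit row vectors in the plane at mutual angles $2\pi/3$, and let $Y=\sqrt3I_2$. Then $\sum_i|Z_ic|=2\max_i|Z_ic|\ge|Yc|$ for all $c$. So the three-term analogue of \eqref{eq:scalar} holds with $\Gamma_i=I_2$, and hence so does that of \eqref{eq:block}. But $Y=\sum_iM_iZ_i$ with $\|M_i\|\le1$ would give $2\sqrt3=\tr Y\le3$, which is false.
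\end{example}

\begin{remark}[Measurement errors]
Suppose that $Y-V=M(Z+W)$, where $E=\bma V^\top&W^\top\ema^\top$ is subject only to $EE^\top\preceq\Xi$ for a given $\Xi\succeq0$. Let $F=\bma Y^\top&-Z^\top\ema^\top$. By \cite[Prop.~1]{bisoffi}, the compatible models form the set $\mc S(\Xi-FF^\top)$, which may be nonconvex. Theorem~\ref{th:main}, with no interpolation constraint, shows that one of them satisfies $MM^\top\preceq\Gamma$ if and only if $\Xi-FF^\top+\lambda\diag(\Gamma,-I)$ has at least $n$ nonnegative eigenvalues for every $\lambda>0$.
\end{remark}

\section{Data-consistency and prediction}\label{sec:pred}
For $\lambda>0$, define
\begin{equation}\label{eq:ridge}
\begin{aligned}
P_\lambda&=(ZZ^\top+\lambda I)^{-1},\qquad \widehat M_\lambda=YZ^\top P_\lambda,\\
D_\lambda&=\lambda\Gamma+\Theta-\lambda Y(Z^\top Z+\lambda I)^{-1}Y^\top.
\end{aligned}
\end{equation}
The matrix $\widehat M_\lambda$ is the ridge estimate. With its residual $\widehat V_\lambda=Y-\widehat M_\lambda Z$, we have
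\begin{equation}\label{eq:budget}
D_\lambda=\lambda(\Gamma-\widehat M_\lambda\widehat M_\lambda^\top)+(\Theta-\widehat V_\lambda\widehat V_\lambda^\top),
\end{equation}
so $D_\lambda$ is the part of the weighted bounds that this estimate leaves unused.

\begin{theorem}[Exact prediction]\label{th:pred}
Let $\Gamma,\Theta\succeq0$. The data are consistent if and only if $D_\lambda\succeq0$ for all $\lambda>0$. A continuation is $1$-feasible if and only if
\begin{equation}\label{eq:test}
\bma D_\lambda&Y_f-\widehat M_\lambda Z_f\\ \ast&I_H+Z_f^\top P_\lambda Z_f\ema\succeq0
\end{equation}
for all $\lambda>0$. With $I_H$ deleted, the same condition characterizes the existence of $M\in\Sigma^1$ with $Y_f=MZ_f$.
\end{theorem}
\medskip
\begin{proof}
Apply Corollary~\ref{cor:douglas} to $\bma Y&Y_f\ema$ with $Z_1=\bma Z&Z_f\ema$, $Z_2=I_{t+H}$, $\Gamma_1=\Gamma$ and $\Gamma_2=\Theta$. In \eqref{eq:block}, take the Schur complement of the block $G=I_t+\lambda^{-1}Z^\top Z\succ0$. The result is \eqref{eq:test}, because
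\[
\begin{gathered}
\lambda\Gamma+\Theta-YG^{-1}Y^\top=D_\lambda,\qquad\lambda^{-1}YG^{-1}Z^\top=\widehat M_\lambda,\\
\lambda^{-1}I-\lambda^{-2}ZG^{-1}Z^\top=P_\lambda.
\end{gathered}
\]
The first claim is the case $H=0$. For the last, use $Z_2=\bma I_t&0\ema$.
\end{proof}

\subsection{Data-consistency and inference}
The two inference problems of \cite{source} become scalar searches. We can also quantify corruption of the data exactly, although this is a rank minimization.

\begin{corollary}\label{cor:inf}
Let $\rho(\lambda)=\|Y(Z^\top Z+\lambda I)^{-1/2}\|^2$. For $\Gamma=L^2I$ and $\Theta=\eps^2I$, the least consistent noise level for a given $L$, and the least consistent $L$ for a given $\eps$, satisfy
\[
\eps_*^2=\sup_{\lambda>0}\lambda\big(\rho(\lambda)-L^2\big)_+,\quad
L_*^2=\sup_{\lambda>0}\Big(\rho(\lambda)-\frac{\eps^2}{\lambda}\Big)_+ .
\]
For any $\Gamma,\Theta\succeq0$, the least rank of a matrix $C$ such that $(Z,Y-C)$ is consistent equals the largest number $r$ of negative eigenvalues of $D_\lambda$ over $\lambda>0$.
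\end{corollary}
\medskip
\begin{proof}
The two formulas restate $D_\lambda\succeq0$. If $(Z,Y-C)$ is consistent, every $D_\lambda$ is nonnegative on $\ker C^\top$, so $\operatorname{rank}C\ge r$.

Conversely, consider \eqref{eq:N} with $\Gamma_1=\Gamma$ and $\Gamma_2=\Theta$ on the space $\{(\xi,\eta_1,\eta_2)\mid Y^\top\xi=Z^\top\eta_1+\eta_2\}$. By \eqref{eq:budget}, $\lambda N_1+N_2$ takes the value $D_\lambda(\xi)$ at $(\xi,\widehat M_\lambda^\top\xi,\widehat V_\lambda^\top\xi)$. Hence Lemma~\ref{lem:pencil} applies with $d=n-r$. As in Theorem~\ref{th:main}, the common subspace is a graph over an $(n-r)$-dimensional subspace $\mc U\subseteq\R^n$. On it, $\eta_i=K_i\Gamma_i^{1/2}\xi$ for contractions $K_i$ defined on $\Gamma_i^{1/2}\mc U$. Extend each $K_i$ by zero on the orthogonal complement, and set $M=\Gamma^{1/2}K_1^\top$ and $V=\Theta^{1/2}K_2^\top$. These satisfy the bounds, and $(Y-MZ-V)^\top$ vanishes on $\mc U$.
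\end{proof}

\subsection{Ellipsoidal feasible sets}
For \eqref{eq:lti} with consistent data and current state $x$, Theorem~\ref{th:pred} gives $\mc X_1^1(u)=\bigcap_{\lambda>0}\mc E_\lambda$, where
\[
\mc E_\lambda=\big\{\widehat M_\lambda x+Bu+(1+x^\top P_\lambda x)^{\frac12}D_\lambda^{\frac12}w\ \big|\ |w|\le1\big\}.
\]
Adding the two QMIs with one pair of scalar multipliers retains only one of these ellipsoids. The loss can be large.

\begin{example}
Let $L=\eps=1$, $Z=\diag(1,2)$ and $Y=\diag(2,3)$. Then
\[
D_\lambda=\diag\Big(\frac{(\lambda-1)^2}{1+\lambda},\frac{(\lambda-2)^2}{4+\lambda}\Big)
\]
never vanishes, so no $\mc E_\lambda$ is a point. Yet $\mc E_1$ and $\mc E_2$ are perpendicular segments meeting at $x+Bu$. The next state is known exactly.
\end{example}
\medskip

A few values of $\lambda$, chosen before seeing the data, capture almost all the information. The next theorem is proved in Appendix~\ref{app:bank}.

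\begin{theorem}[Optimal finite description]\label{th:bank}
Assume \eqref{eq:iso}. For $q\ge1$ and $j=1,\dots,q$, let
\begin{equation}\label{eq:grid}
\lambda_j=\frac{\eps^2}{L^2}\tan^2\frac{j\pi}{2q+2},\qquad\kappa_q=\frac1{\cos\frac{\pi}{2q+2}}.
\end{equation}
\begin{enumerate}
\item For all data, dimensions and horizons, a continuation that satisfies \eqref{eq:test} at $\lambda_1,\dots,\lambda_q$ is $\kappa_q$-feasible. If it does so with $I_H$ deleted, then $Y_f=MZ_f$ for some $M\in\Sigma^{\kappa_q}$.
\item Let $n=p\ge2q+1$, $Z=Y=0$ and $H=1$. Suppose that $q$ inequalities $f_l(z,y)\ge0$ of degree at most two hold for every $1$-feasible continuation, and together imply $\kappa$-feasibility. Then $\kappa\ge\kappa_q$.
\end{enumerate}
\end{theorem}
\medskip

Thus $O(\delta^{-1/2})$ ellipsoids suffice for an inflation $1+\delta$. This order is needed even if the ellipsoids may depend arbitrarily on the data and the current state (see Appendix~\ref{app:cube}).

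\begin{proposition}[Cubic prediction sets]\label{pr:cube}
Let $n\ge1$, let $\mu\in(0,1/10]$ be rational, and let $\delta=\mu^4/(1200n^2)$. There are explicit consistent rational data for \eqref{eq:lti}, with $B=I_n$, $t=n$ and $L=\eps=1$, and there is $r>0$ with $r^2$ rational, such that
\[
r[-1,1]^n\subseteq\mc X_1^1(0)\subseteq\mc X_1^{1+\delta}(0)\subseteq(1+3\mu)r[-1,1]^n.
\]
Any intersection of ellipsoids lying between $\mc X_1^1(0)$ and $\mc X_1^{1+\delta}(0)$ uses at least $n/5$ of them.
\end{proposition}
\medskip

This settles the question of a single outer ellipsoid raised in \cite[Example~3]{source}. One ellipsoid always loses at most $\kappa_1=\sqrt2$ in the bounds. Relative to the size of the set itself, it can lose a factor of order $\sqrt n$, as it does for a cube.

\subsection{Multi-step safety and robust stability}
Let $J$ be a polynomial of degree at most two in the $H$ future states and inputs. Call $\mathbf u$ \emph{$\kappa$-safe} if $J\le0$ on $\mc X_H^\kappa(\mathbf u)$. This covers an ellipsoidal target and a bound on the worst-case linear quadratic cost.

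\begin{theorem}\label{th:alg}
Consider \eqref{eq:lti} with isotropic bounds and consistent data, and let $\delta\in(0,1]$. Assume that the problem, including $L^2$, $\eps^2$ and $\delta$, is given by rational numbers of total bit size $s$. Each of the following can be done in time
\begin{equation}\label{eq:time}
(2nH/\delta)^{O(H^2/\sqrt\delta)}\,s^{O(1)}.
\end{equation}
\begin{enumerate}
\item Given $\mathbf u$, either conclude that $\mathbf u$ is $1$-safe, or return rational $A,V$ satisfying \eqref{eq:feas} with $\kappa=1+\delta$ whose trajectory has $J>0$.
\item Find a $1$-safe input, provided that $J$ is convex and the $(1+\delta)$-safe inputs of norm at most $R$ contain a ball of radius $r$. Here $r,R>0$ are part of the problem.
\item Given a gain $K$, either conclude that $A+BK$ is Schur for all $A\in\Sigma^1$, or conclude that it is not Schur for some $A\in\Sigma^{1+\delta}$. Here $H=2$ in \eqref{eq:time}.
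\end{enumerate}
\end{theorem}
\medskip

The reason is that the $q$ tests \eqref{eq:test} involve the trajectory only through $O(qH^2)$ quadratic functions, whatever $n$ and $t$ are. The proof is in Appendix~\ref{app:alg}.

\begin{corollary}\label{cor:hard}
Deciding $1$-safety is NP-hard, already for isotropic bounds, $H=1$ and convex $J$. Under ETH, task 1) of Theorem~\ref{th:alg} cannot be done for $H=1$ in time $(s/\delta)^{O(\delta^{-b})}$ for any $b<1/2$.
\end{corollary}
\medskip
\begin{proof}
There is $\mu_0>0$ such that approximating the maximum cut $C$ of an $n$-vertex graph within a factor $1+\mu_0$ is NP-hard and, under ETH, impossible in time $2^{O(n^a)}$ for any $a<1$. This follows from the sparsification lemma \cite{ipz}, the quasi-linear PCP theorem \cite{dinur} and the linear-size reductions in \cite{py}.

Apply Proposition~\ref{pr:cube} with a fixed $\mu$ such that $(1+3\mu)^2<1+\mu_0$. Let $\Lambda$ be the Laplacian of the graph. The maxima of $x^\top\Lambda x$ over $\mc X_1^1(0)$ and over $\mc X_1^{1+\delta}(0)$ both lie between $4r^2C$ and $4r^2(1+3\mu)^2C$. Either test, applied to $J=x_{t+1}^\top\Lambda x_{t+1}-\tau$ for polynomially many thresholds $\tau$, therefore approximates $C$ within $1+\mu_0$. Since $1/\delta=O(n^2)$, the stated running time would be $2^{O(n^{2b}\log n)}$.
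\end{proof}

\section{Conclusions}
With one bound on the model and one on the noise energy, ridge regression loses no information about future trajectories, provided that all values of its parameter are used together. For isotropic bounds we determined the optimal loss with finitely many values, and used it for multi-step verification and design. The tests \eqref{eq:test} are inexpensive. The algorithms of Theorem~\ref{th:alg}, by contrast, are complexity results with large exponents, and practical versions remain to be developed. Example~\ref{ex:three} shows that three bounds, such as separate bounds on $A$, $B$ and the noise, call for conditions of a different form.

\appendix
\subsection{Proof of Lemma \ref{lem:pencil}}\label{app:pencil}
\emph{Reduction to a generic pair.} By continuity, the $d$-th largest eigenvalue of $Q_\theta$ is nonnegative for all $\theta\in[0,1]$. Add $\gamma I$ to both forms, with $\gamma>0$, and then perturb each by less than $\gamma$ in norm. Every $Q_\theta$ now has at least $d$ positive eigenvalues. We can choose the perturbation so that $Q_0$ is invertible and $Q_0^{-1}Q_1$ has simple eigenvalues: this is the nonvanishing of a polynomial in the entries, and that polynomial is nonzero at a suitable diagonal pair. It suffices to treat such pairs, since we can then let $\gamma\to0$ and use compactness of the set of $d$-dimensional subspaces.

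\emph{Splitting.} If $Q_1w=\nu Q_0w$ and $Q_1w'=\nu'Q_0w'$ with $\nu\ne\nu'$, then $w^\top Q_0w'=w^\top Q_1w'=0$. So the space splits into lines (real eigenvalues) and planes (conjugate pairs) that are mutually orthogonal for both forms.

On a plane with complex eigenvector $w$ and eigenvalue $\nu\notin\R$, invertibility of $Q_0$ lets us normalize $w^\top Q_0w=1$. At the real vector $\zeta w+\bar\zeta\bar w$, the two forms equal $2\operatorname{Re}\zeta^2$ and $2\operatorname{Re}(\nu\zeta^2)$. This pair takes every value in $\R^2$. Hence each $Q_\theta$ has exactly one positive eigenvalue on the plane, and the plane contains a vector at which both forms are positive.

Let $g$ be the number of planes plus the number of lines on which both forms are positive. Pick in each a vector at which both forms are positive. If $g\ge d$ we are done, so let $r=d-g>0$.

\emph{Pairing.} Every other line on which some $Q_\theta$ is positive has a generator $w$ of one of two kinds:
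\[
\begin{aligned}
Q_\theta(w)&=a-\theta,&&0<a\le1,\\
Q_\theta(w)&=\theta-b,&&0\le b<1.
\end{aligned}
\]
For each $\theta\in[0,1]$, at least $r$ of these values are positive. Taking $\theta=0$ and $\theta=1$ shows that there are at least $r$ lines of each kind. Order them so that $a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$.

Fix $i\le r$. At $\theta=a_i$, at most $i-1$ values of the first kind are positive. So at least $r+1-i$ values of the second kind are positive, that is, $b_{r+1-i}<a_i$. At the sum of the two corresponding generators, every $Q_\theta$ equals $a_i-b_{r+1-i}>0$. These $r$ sums and the $g$ earlier vectors are mutually orthogonal and positive for both forms. Their span is the required subspace.

\subsection{Proof of Theorem \ref{th:bank}}\label{app:bank}
\begin{lemma}\label{lem:cover}
Let $\phi\in[0,\pi/2)$ and $\theta_j=\sin^2(\psi_j/2)$ for finitely many $\psi_j\in(0,\pi)$. Then
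\begin{equation}\label{eq:cover}
\min_j\Big(\frac{a^2}{\theta_j}+\frac{b^2}{1-\theta_j}\Big)\le\frac{(a+b)^2}{\cos^2\phi}\quad\text{for all }a,b\ge0
\end{equation}
if and only if the intervals $[\psi_j-\phi,\psi_j+\phi]$ cover $[\phi,\pi-\phi]$.
\end{lemma}
\begin{proof}
Normalize $a+b=1$. The $j$-th term equals $1+(a-\theta_j)^2/(\theta_j(1-\theta_j))$. It is at most $1/\cos^2\phi$ exactly when $|1-2a-\cos\psi_j|\le\tan\phi\,\sin\psi_j$, that is,
\[
\cos(\psi_j+\phi)\le(1-2a)\cos\phi\le\cos(\psi_j-\phi).
\]
Write $(1-2a)\cos\phi=\cos\omega$. As $a$ ranges over $[0,1]$, the angle $\omega$ ranges over $[\phi,\pi-\phi]$. On this interval the last display is equivalent to $|\omega-\psi_j|\le\phi$.
\end{proof}
\medskip

\emph{Part 1).} Use $Z_1,Z_2$ from the proof of Theorem~\ref{th:pred}, in either variant, and let $\bar Y=\bma Y&Y_f\ema$. For each single $\lambda$, that proof shows that \eqref{eq:test} is equivalent to \eqref{eq:cs} for $\bar Y$. With $|\xi|=1$, $a=L|Z_1c|$ and $b=\eps|Z_2c|$, this reads
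\[
(\xi^\top\bar Yc)^2\le\frac{a^2}{\theta}+\frac{b^2}{1-\theta},\qquad\theta=\frac{\lambda L^2}{\lambda L^2+\eps^2}.
\]
The values \eqref{eq:grid} correspond to $\psi_j=2j\phi$ with $\phi=\pi/(2q+2)$, and these intervals cover $[\phi,\pi-\phi]$. Lemma~\ref{lem:cover} gives $\xi^\top\bar Yc\le\kappa_q(a+b)$. This is \eqref{eq:scalar} for the inflated bounds, so Corollary~\ref{cor:douglas} applies.

\emph{Part 2).} By scaling, take $L=\eps=1$. Then $(z,y)$ is $\kappa$-feasible exactly when $|y|\le\kappa(|z|+1)$. Choose a unit vector $e$ on which the terms of all the $f_l$ that are linear in $y$ vanish. Then choose a unit vector $e'$ on which the terms linear in $z$ vanish, and such that the bilinear terms vanish at $(e',e)$. These are $q$ and $2q$ linear conditions, so both choices are possible. We get
\[
f_l(\sigma e',\tau e)=\alpha_l\sigma^2+\beta_l-h_l\tau^2.
\]
Taking $\tau=0$ shows that $\alpha_l,\beta_l\ge0$. Inequalities with $h_l\le0$ then hold on this whole plane. Discard them and normalize the others, of which there is at least one, to $h_l=1$.

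Since $\alpha_l\sigma^2+\beta_l\ge(\sigma+1)^2$ for all $\sigma\ge0$, we have $\alpha_l,\beta_l\ge1$. Taking $\sigma=\beta_l/\alpha_l$ gives $1/\alpha_l+1/\beta_l\le1$. Thus $\theta_l=1/\alpha_l$ lies in $(0,1)$, and $\beta_l\ge1/(1-\theta_l)$. Because the inequalities imply $\kappa$-feasibility,
\[
\min_l\Big(\frac{\sigma^2}{\theta_l}+\frac1{1-\theta_l}\Big)\le\kappa^2(\sigma+1)^2\quad\text{for all }\sigma\ge0.
\]
By homogeneity and continuity, \eqref{eq:cover} holds with $\cos\phi=1/\kappa$. At most $q$ intervals of length $2\phi$ therefore cover an interval of length $\pi-2\phi$. Hence $\phi\ge\pi/(2q+2)$.

\subsection{Proof of Proposition \ref{pr:cube}}\label{app:cube}
Let $\sigma_j=1+\mu j/n$, $\gamma=\mu^3/(400n^2)$, $c=1-\gamma$ and $\beta=1-c^2\in[\gamma,2\gamma]$. Take
\[
Z=\diag(\sigma_1,\dots,\sigma_n),\qquad Y=c(I+Z),\qquad x_t=0.
\]
Since $B=I$, the inputs $u_k=x_{k+1}-y_k$ realize these data along one trajectory. They are explained by $A=V=cI$. Theorem~\ref{th:pred}, applied to the inflated bounds, shows that $y\in\mc X_1^\kappa(0)$ if and only if $\sum_jy_j^2/d_j(\lambda)\le1$ for all $\lambda>0$, where
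\[
d_j(\lambda)=(\kappa^2-c^2)(1+\lambda)+c^2\frac{(\lambda-\sigma_j)^2}{\sigma_j^2+\lambda}.
\]
Set $r^2=2\beta/(1+3\mu)$.

\emph{Outer cube.} For $\kappa=1+\delta$ we have $\kappa^2-c^2\le\beta+3\delta\le(1+\mu)\beta$. The value $\lambda=\sigma_j$ gives
\[
y_j^2\le(1+\mu)(2+\mu)\beta\le(1+3\mu)^2r^2.
\]

\emph{Inner cube.} Let $\kappa=1$. We must show that $\sum_j2\beta/d_j(\lambda)\le1+3\mu$ for all $\lambda$. Since $c^2\ge1/2$ and $\sigma_j^2\le2$,
\[
\frac{2\beta}{d_j(\lambda)}\le\min\Big\{\frac2{1+\lambda},\ \frac{8\beta(1+\lambda)}{(\lambda-\sigma_j)^2}\Big\}.
\]
Suppose that $|\lambda-1|\le2\mu$, and let $\sigma_i$ be nearest to $\lambda$. The $i$-th term is at most $1/(1-\mu)\le1+2\mu$. For $j\ne i$ we have $|\lambda-\sigma_j|\ge(|j-i|-\frac12)\mu/n$. As $2\sum_{l\ge1}(l-\frac12)^{-2}<10$, these terms sum to at most $180\beta n^2/\mu^2\le\mu$.

If instead $|\lambda-1|>2\mu$, then $|\lambda-\sigma_j|\ge|\lambda-1|/2$ and $(1+\lambda)/(\lambda-1)^2\le1/\mu^2$. The whole sum is at most $32n\beta/\mu^2<1$.

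\emph{Number of ellipsoids.} Let $\{y\mid y^\top Qy+g^\top y\le h\}$, with $Q\succeq0$, contain the inner cube. Averaging over the vertices gives $r^2\tr Q\le h$. The vertex with the signs of $g$ gives $r\sum_j|g_j|\le h$. Hence
\[
\sum_j\big(4r^2Q_{jj}+2r|g_j|\big)\le6h,
\]
so the ellipsoid excludes at most five of the $n$ points $2re_j$, where the $e_j$ are the coordinate vectors. All these points lie outside the outer cube and must be excluded.

\subsection{Proof of Theorem \ref{th:alg}}\label{app:alg}
We use the main theorem of Grigoriev and Pasechnik \cite{gp}. Let $\mc Q:\R^a\to\R^b$ have components of degree at most two, and let $f$ be a polynomial of degree $d$ on $\R^b$, all with integer coefficients. One can compute a point in each connected component of $\{w\mid f(\mc Q(w))=0\}$, as a real univariate representation, in time $(da)^{O(b)}$ times a polynomial in the bit size of the coefficients. In particular, one can decide whether this set is empty.

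\emph{Task 1).} Choose $q=O(\delta^{-1/2})$ with $\kappa_q\le1+\delta/8$, and rational numbers $\lambda'_j\in[\lambda_j,(1+\delta/8)\lambda_j]$. Impose \eqref{eq:test} at these values, with $L$ and $\eps$ multiplied by $1+\delta/8$. Every $1$-feasible trajectory passes these tests. Replacing $\lambda_j$ by $\lambda_j'$ increases the right side of \eqref{eq:cs} by a factor of at most $1+\delta/8$. So, by Theorem~\ref{th:bank}, every trajectory that passes is $\kappa$-feasible with $\kappa=(1+\delta/8)^3\le1+\delta/2$.

The data are consistent and the bounds have been inflated, so each $D_\lambda$ is positive definite. With $E_\lambda=Y_f-\widehat M_\lambda Z_f$, each test says that
\begin{equation}\label{eq:quad}
I_H+Z_f^\top P_\lambda Z_f-E_\lambda^\top D_\lambda^{-1}E_\lambda=T_\lambda T_\lambda^\top
\end{equation}
for some $T_\lambda\in\R^{H\times H}$. Both $Z_f$ and $E_\lambda$ are affine in the trajectory. Write $J>0$ as $J=\sigma^2$ and $\sigma\sigma'=1$. We obtain $O(qH^2)$ quadratic equations in $O(nH+qH^2)$ unknowns. Applying \cite{gp} to their sum of squares decides solvability within the time \eqref{eq:time}. If there is no solution, then $\mathbf u$ is $1$-safe.

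Otherwise we obtain an algebraic trajectory, explained by some $A_0$ with $\kappa=1+\delta/2$. Round it to a rational trajectory that still has $J>0$ and changes the residual of $A_0$ by at most $\eps\delta/4$ in norm. Standard root bounds show that the precision needed is polynomial in $s$ and in the length of the algebraic representation. For the rounded trajectory, the matrices $A$ that satisfy \eqref{eq:feas} with $\kappa=1+\delta$ form a bounded set defined by two rational linear matrix inequalities. This set contains a ball around $A_0$ whose radius has polynomial bit size. The ellipsoid method \cite{gls} finds a rational $A$ in it, and $V$ is its residual.

\emph{Task 2).} Run the ellipsoid method on $\mathbf u$, starting from the ball of radius $R$, and apply task 1) at each center. Stop when the center is declared $1$-safe. Otherwise fix the returned $A,V$. The trajectory is then affine in $\mathbf u$, so $J$ becomes a convex quadratic function of $\mathbf u$. It is positive at the center and nonpositive at every $(1+\delta)$-safe input. Its gradient therefore gives a cut that preserves the ball of radius $r$. By the usual volume argument \cite{gls}, the method stops after polynomially many steps.

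\emph{Task 3).} The matrix $A+BK$ is not Schur exactly when
\[
A\Phi=\Phi\Omega-BK\Phi,\qquad\Omega=\bma a&b\\-b&a\ema,
\]
for some $\Phi\in\R^{n\times2}$ with $\tr\Phi^\top\Phi=1$ and some $a^2+b^2\ge1$. Impose \eqref{eq:quad} without $I_H$, for $Z_f=\Phi$ and $Y_f=\Phi\Omega-BK\Phi$, and write the last inequality as $a^2+b^2=1+\sigma^2$. These equations have degree at most three in $a$, $b$ and $O(q)$ quadratic functions of the unknowns, so \cite{gp} applies. If they have no solution, Theorem~\ref{th:pred} shows that $A+BK$ is Schur for all $A\in\Sigma^1$. If they have one, Theorem~\ref{th:bank} gives $A\in\Sigma^{1+\delta}$ for which $A+BK$ is not Schur.

\end{document}
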